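# One Unit of Doubt: When a World Model's Trust Is a Certificate

Claude

*Autonomous unpublished manuscript*

| prior weight needed | fixed counts | adaptively collected data |
|---|---|---|
| policy fixed in advance | $\Theta(\log\frac1\delta)$ | $\Theta(\log\frac1\delta)$ |
| policy planned in imagination | $\Theta(\log\frac S\delta)$ | $\Theta(S+\log\frac1\delta)$ |

**Table 1: How much doubt is enough.** The least prior weight that keeps the true risk within twice the imagined risk, with probability $1-\delta$, in every environment with $S$ states and two actions. No entry depends on the horizon or the amount of data.

## Abstract

The Lucid World Model assigns a transition seen $N$ times the doubt $W/(W+N)$ and discounts imagined rewards by the compounded trust. Its prior weight $W$ is set by convention. We ask what this weight guarantees about the real environment, and answer for tabular models that imagine from their evidence. Call one minus the normalised value the risk. For a fixed policy, fixed sample counts and $W\ge1$, the ratio of true to imagined risk has $(2W-1)$-th moment at most one, whatever the number of states, the horizon and the counts. The exponent is optimal, and $W=1$ is the exact threshold for imagination never to overestimate on average. We then allow adaptive data collection, planning, and both. Each of the four settings gets a horizon-free certificate and, for a fixed number of actions, a lower bound of matching order on the prior weight.

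## 1 Introduction

An agent with a world model judges a policy by imagining its outcomes. The model is fitted to finitely many transitions, so a good imagined outcome may be an accident of sampling. Wen et al. (2026) guard against this by giving each transition a doubt and multiplying the complements along the rollout. Their bias bound (their Theorem 1) takes the model's one-step errors as given. It does not relate those errors to the doubt, so it does not say whether a high trust-weighted score implies a high real value.

There are two obstacles to such an implication. **(i) Doubt shrinks faster than error.** The doubt of a transition is of order $1/N$, while its sampling error is of order $1/\sqrt N$. **(ii) Errors are reused and selected.** A rollout can pass through the same wrong estimate many times, and a planner seeks out favourable errors.

We show that compounded trust is a certificate nonetheless. Doubt need not cover the error of each transition. It has to cover only the second-order effect of that error on a suitable transform of the value, and this effect is of order $1/N$.

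We make three contributions. **(i)** We prove a sharp moment inequality that turns the prior weight into a confidence level (Sec. 3.1). **(ii)** We give certificates under adaptive data collection, with no union bound over states or times, and under planning, with no dependence on the horizon (Secs. 3.2–3.3). **(iii)** We prove lower bounds, which show that adaptivity and planning together require exponentially more prior weight than either alone (Sec. 4).

## 2 Preliminaries and Related Work

**Environment.** There are $S$ states and $A$ actions. A pair $x=(s,a)$ has an unknown transition law $P_x$, a known discount $\gamma_x\in[0,1)$ and a known reward $r_x\in[0,1-\gamma_x]$. This covers normalised discounted returns and discounted goal reaching. A stationary policy $\pi$ has value
$$V^\pi(s)=\sum_a\pi(a|s)\,[\,r_x+\gamma_xP_xV^\pi\,]\in[0,1]$$
and *risk* $F^\pi=1-V^\pi$. We drop $\pi$ when it is fixed, and drop the argument at the fixed start state $s_0$.

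**Experience.** Each pair has its own independent stream $X_{x,1},X_{x,2},\dots$ of i.i.d. draws from $P_x$, of which the agent has seen the first $N_x$. With *fixed counts*, the $N_x$ are independent of the streams, and we condition on them. With *adaptive counts*, they may depend on the streams in any way. The latter covers trajectories, exploration and optional stopping.

**Doubt and trust.** We use the tabular model of Wen et al. (2026, App. C.2). The doubt is $u_x=W/(W+N_x)$, and the direction of the evidence $\hat p_x$ is the empirical law of the observed successors. Imagine $x_0,x_1,\dots$ under $\pi$ and $\hat p$. The *score* is
$$J^\pi=\mathbb E_{\pi,\hat p}\sum_{k\ge0}\Big(\prod_{j<k}\gamma_{x_j}\Big)C_k\,r_{x_k},\qquad C_k=\prod_{j<k}(1-u_{x_j}).$$
This is their trust-weighted score at infinite horizon, with two simplifications. The rollout follows $\hat p$ without a uniform share, and the doubt has no floor. Sec. 4.3 restores both.

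With $\ell_x=1-r_x-\gamma_x\ge0$, the true risk and the *imagined risk* $\hat F=1-J$ solve
$$F(s)=\sum_a\pi(a|s)\,[\ell_x+\gamma_xP_xF],\qquad
\hat F(s)=\sum_a\pi(a|s)\Big[\ell_x+\gamma_x\frac{W+\sum_{i\le N_x}\hat F(X_{x,i})}{W+N_x}\Big].\tag{1}$$
Doubt thus acts as $W$ extra observed failures at every pair. The *lost trust* $U\le\hat F$ solves the second equation with $\ell=0$.

**Pseudo-counts.** For $W=1$, this model gives the substochastic successor representation of Machado et al. (2020). They relate its norm to visit counts and describe it informally as an underestimate. Giving the prior's mass to the worst outcome also underlies the imprecise Dirichlet model (Walley, 1996) and Gaffke's (2005) test for a single mean. Tiapkin et al. (2022) use optimistic pseudo-transitions for exploration. Mannor et al. (2007) approximate the bias of plug-in values to second order.

**Certificates for learned models.** Ren et al. (2021) obtain nearly horizon-free evaluation bounds for episodic problems, with a coverage requirement and polylogarithmic factors in the size and horizon. Kueffner et al. (2026) allow adaptive sampling by dividing the confidence level among the pairs. Their confidence sets cover the whole model.

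For planning, the pessimistic penalties of Li et al. (2024) and Zurek et al. (2025) contain logarithms of the horizon and the sample size. Wang et al. (2024) remove the horizon for finite model classes, at the price of the log-size of the class. Closest in mechanism are Lee and Oh (2025), who show that a $c/N$ bonus gives approximate optimism. They use a union bound over states, actions and steps.

To our knowledge, neither the exact inequality below nor the classification in Table 1 was known. Our proofs borrow the device of pinning one continuation value from the absorbing MDPs of Agarwal et al. (2020). Yin and Wang (2021) avoid the net in that argument by a single approximating model; we avoid it by monotonicity.

## 3 Results

### 3.1 Certifying a fixed policy

**Reading confidence from the prior weight.** The first unit of prior weight controls one moment of the risk ratio, and each further unit controls two more.

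> **Theorem 1 (Trust is a certificate).** Fix the counts and a policy with $F>0$. If $W\ge1$, then
> $$\mathbb E\Big[\Big(\frac{1-V}{1-J}\Big)^{2W-1}\Big]\le1.\tag{2}$$
> Consequently $\mathbb EJ\le V$, and $\Pr(F\ge t\hat F)\le t^{-(2W-1)}$ for all $t\ge1$.
>
> For every $W\ge1$, any larger exponent makes (2) fail in some environment. For every $0<W<1$, some environment has $\mathbb EJ>V$.

Wen et al. use $W=2$ on three of their four base models. In the tabular model this weight controls the third moment, so a score of $0.99$ certifies a value of $0.972$ at 95% confidence, however large the environment. Their remaining choice, $W=1$, is exactly the threshold.

**Paying for the certificate.** Doubt costs only as much as the policy relies on rarely seen pairs. Define, under the true dynamics,
$$d_x=\mathbb E_{\pi,P}\sum_{k\ge0}\mathbf 1\{x_k=x\}\prod_{j\le k}\gamma_{x_j},\qquad \kappa^\pi=\sum_x\frac{d_x}{N_x+1}.$$

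> **Proposition 1 (The price of doubt).** With fixed counts and $W\ge1$, we have $\mathbb EJ\ge V-W\kappa$.

Let $L=\log(1/\delta)$ and $W\ge\max\{1,L\}$. By Theorem 1, $\underline V=1-\delta^{-1/(2W-1)}\hat F$ is a lower confidence bound for $V$ at level $1-\delta$. Since $\delta^{-1/(2W-1)}\le1+2L/W$, Proposition 1 gives
$$\mathbb E[V-\underline V]\le 2FL/W+3W\kappa .$$
At the best $W$ this is $O(\sqrt{F\kappa L}+\kappa(1+L))$. With discount $\gamma$ and $N$ samples per pair, $\kappa\le1/((1-\gamma)N)$. The bound then has the usual rate $((1-\gamma)N)^{-1/2}$, with no logarithm of $S$, $A$, $N$ or the horizon.

### 3.2 Collecting experience adaptively

An adaptive collector can stop sampling each pair when its estimate looks best. It has $SA$ such opportunities, but their combined effect does not grow with $SA$.

> **Theorem 2 (One certificate for all counts).** Fix a policy, $\delta\in(0,1)$ and $c>0$, and suppose $\lambda=\log(60/\delta)/(cW)\le1/4$. With probability at least $1-\delta$, simultaneously for all count vectors $(N_x)$,
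> $$F\le(1+3\lambda)(\hat F+cU).$$
> In particular, if $W\ge36\log(60/\delta)$, then with that probability $F\le2\hat F$ for all count vectors.

The last claim is the case $c=1/6$, using $U\le\hat F$.

### 3.3 Planning on trust

Let $\hat\pi$ be a deterministic stationary policy that maximises $J$ from every state. For $\eta>0$, define
$$\psi_\eta(v)=\frac{\int_0^ve^{-\eta/z}\,dz}{\int_0^1e^{-\eta/z}\,dz},\qquad \rho(\eta)=\frac1{1-\eta\log(1+1/\eta)}.$$

> **Theorem 3 (The planner's score is a certificate).** Fix the counts and let $\eta=\log(SA/\delta)/W$. With probability at least $1-\delta$, at every state,
> $$V^{\hat\pi}\ge\psi_\eta(J^{\hat\pi})\qquad\text{and}\qquad F^{\hat\pi}\le\rho(\eta)\,\hat F^{\hat\pi}.$$
> In particular, $W\ge3\log(SA/\delta)$ gives $F^{\hat\pi}\le2\hat F^{\hat\pi}$.

The planner needs no variance estimate and no held-out data. For $W\ge1$, Proposition 1 also shows that it competes with every policy the data cover:
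$$\mathbb EF^{\hat\pi}\le\rho(\eta)\,(F^\pi+W\kappa^\pi)+\delta\quad\text{for every }\pi.$$

## 4 Sharpness

### 4.1 Adaptivity and planning are costly together

Call $W$ *sufficient* for a setting if $\Pr(F>2\hat F)\le\delta$ in every instance of that setting with at most $S$ states and $A$ actions.

> **Theorem 4 (The weight needed).** Let $S\ge4$, $A\ge2$ and $\delta\le1/16$.
>
> | policy | counts | every sufficient $W$ exceeds | a sufficient $W$ |
> |---|---|---|---|
> | fixed | fixed | $\frac14\log_2\frac1{4\delta}$ | $\frac12\log_2\frac2\delta$ |
> | fixed | adaptive | $\frac14\log_2\frac1{4\delta}$ | $36\log\frac{60}\delta$ |
> | planned | fixed | $\frac14\log_2\frac{S-2}{4\delta}$ | $3\log\frac{SA}\delta$ |
> | planned | adaptive | $\frac14\max\{\lfloor\frac{S-2}2\rfloor,\log_2\frac1{4\delta}\}$ | $36\log\frac{60A^S}\delta$ |

This gives Table 1. The collector behind the last lower bound is an ordinary one: it gathers further data only at states it has already met.

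### 4.2 Planning costs an extra logarithm

For small $\eta$, the factor in Theorem 3 is $1+O(\eta\log(1/\eta))$, where Theorem 1 might suggest $1+O(\eta)$. The logarithm is necessary.

> **Proposition 2 (The planner gains at every scale).** Fix $0<\eta\le1/32$. As $W\to\infty$, there are environments with fixed counts and $\log(SA)/W\to\eta$ in which, with probability tending to one,
> $$\frac{F^{\hat\pi}}{\hat F^{\hat\pi}}\ge1+\frac\eta{80}\Big\lfloor\log_2\frac1{16\eta}\Big\rfloor.$$

### 4.3 Restoring the uniform share and the floor

Wen et al. floor the doubt at $\varepsilon$, imagine from $(1-u)\hat p+u/S$, and use the trust $(1-u)/(1-\varepsilon)$. Write $\hat F_\varepsilon$ for the resulting imagined risk.

> **Proposition 3 (The share costs a factor two; the floor removes the guarantee).** For every policy and dataset, $\hat F_0\ge\hat F/2$. For every $\varepsilon\in(0,1)$ and every $W$, the ratio $F/\hat F_\varepsilon$ is unbounded over deterministic two-state environments.

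Without the floor, the fixed-policy certificates therefore hold for their score with $\hat F$ replaced by $2\hat F_0$. With the floor, no horizon-free bound on the risk ratio holds.

## 5 Conclusion

The prior weight of a tabular lucid model has an exact frequentist meaning: it controls $2W-1$ moments of the ratio of true to imagined risk. The weight needed is independent of the number of states under adaptive collection, logarithmic in it under planning, and linear in it under both. Our certificates are one-sided and assume that evidence equals counts; we do not prove them for neural evidence heads. The dependence on $A$ in the last row of Theorem 4 remains open.

## A Notation and tools

Let $\bar\gamma=\max_x\gamma_x<1$. Every Bellman equation below has the form $h=Th$ for a monotone $\bar\gamma$-contraction $T$. Its solution is unique, and lies above any $h$ with $h\le Th$. We call this *comparison*.

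Unrolling under the true dynamics shows that
$$h(s)=\sum_a\pi(a|s)[\ell_x+\gamma_x(P_xh+e_x)]\ \text{ for all }s\quad\Longrightarrow\quad h(s_0)=F+\sum_xd_xe_x.\tag{3}$$
The same holds with both equalities replaced by $\ge$.

The *continuation* of $x$ is the term multiplying $\gamma_x$ in a Bellman equation. To *pin* $x$ at $t\in[0,1]$ is to replace its continuation by the constant $t$. The pinned solution does not depend on the stream of $x$. By uniqueness, pinning $x$ at its actual continuation recovers the original solution.

We also use Ville's (1939) inequality: a nonnegative martingale started at one ever reaches $b$ with probability at most $1/b$.

## B Why one unit of doubt suffices

### B.1 One pair obeys the moment bound

**Lemma 1.** Let $(\alpha_i,\beta_i)_{i\le N}$ be i.i.d. copies of a nonnegative pair $(\alpha,\beta)$ with $\alpha+\beta\le1$ and $\mathbb E\alpha>0$. Let $W\ge1$, $m=2W-1$, and
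$$q=\frac{\mathbb E\alpha}{\mathbb E(\alpha+\beta)},\qquad \hat q=\frac{W+\sum_i\alpha_i}{W+\sum_i(\alpha_i+\beta_i)}.\tag{4}$$
Then $\mathbb E(q/\hat q)^m\le1$.

*Proof. Idea.* Round the samples to extreme points, as in Hoeffding (1963). Then compare with an inverse factorial moment of the binomial, a classical computation for integer $m$ (cf. Chao and Strawderman, 1972).

*Rounding.* As a function of one sample,
$$\hat q^{-m}=H(\alpha,\beta)=\Big(1+\frac{b+\beta}{a+\alpha}\Big)^m,\qquad a>0,\ b\ge0.$$
On each segment where $\alpha+\beta$ is constant, $H$ is a multiple of $(a+\alpha)^{-m}$ and so is convex. As $m\ge1$, it is also convex along each axis. Applying these two facts in turn gives
$$H(\alpha,\beta)\le\alpha H(1,0)+\beta H(0,1)+(1-\alpha-\beta)H(0,0).$$
We may therefore round the samples independently to these three points, keeping their means, without decreasing $\mathbb E\hat q^{-m}$. Condition on the number $n$ of nonzero samples. Then $\hat q=(Y+W)/(n+W)$ with $Y\sim\mathrm{Bin}(n,q)$.

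*The binomial case.* Put $G(y)=\Gamma(y+m+1)/(y!\,(y+W)^m)$. With $z=y+1+m/2$,
$$\log\frac{G(y+1)}{G(y)}=2\operatorname{artanh}\frac m{2z}-2m\operatorname{artanh}\frac1{2z}\ge0,$$
because artanh is convex on $[0,1)$ and vanishes at zero. Hence $G(Y)\le G(n)$, that is,
$$\hat q^{-m}\le\frac{\Gamma(n+m+1)\,Y!}{n!\,\Gamma(Y+m+1)}.$$
Taking expectations and writing $\zeta=(1-q)/q$,
$$\mathbb E[(q/\hat q)^m\mid n]\le q^{n+m}\sum_{j=0}^n\binom{n+m}{j}\zeta^j\le q^{n+m}(1+\zeta)^{n+m}=1.$$
The second inequality is Taylor's theorem, since the $(n+1)$-th derivative of $(1+\zeta)^{n+m}$ is positive. ∎

### B.2 The bound survives composition

Consider a model in which each pair uses either its true or its imagined continuation from (1). Pin one pair $x$ at $t$. The pinned risk is affine and nondecreasing in $t$, lies in $[0,1]$, and has slope at most $\bar\gamma$. It can thus be written as
$$\alpha(s)+(1-\alpha(s)-\beta(s))\,t,\qquad \alpha,\beta\ge0,\quad 0<\alpha+\beta\le1.\tag{5}$$
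Set $(\alpha_i,\beta_i)=(\alpha(X_{x,i}),\beta(X_{x,i}))$. These are i.i.d. given the other streams. Substituting (5) into the continuation of $x$ and solving for $t$ gives $t=q$ for the true continuation and $t=\hat q$ for the imagined one, as in (4).

*Proof of Theorem 1. Idea.* Replace the truth by imagination one pair at a time.

Order the pairs. Let $F_k$ be the risk at $s_0$ when the first $k$ are imagined, so that $F_0=F$ and $F_{SA}=\hat F$. Condition on the first $k-1$ streams and pin the $k$-th pair. Then $F_{k-1}$ and $F_k$ are the values of (5) at $s_0$ with $t=q$ and $t=\hat q$. Since $\hat q>0$, every $F_k$ is positive by induction.

If $q=0$, then $F_k\ge F_{k-1}$. Otherwise $F_k/F_{k-1}=(1-w)+w\,\hat q/q$ for some $w\in[0,1]$ fixed by the conditioning. By convexity and Lemma 1, conditionally,
$$\mathbb E(F_{k-1}/F_k)^m\le(1-w)+w\,\mathbb E(q/\hat q)^m\le1.$$
So $(F/F_k)^m$ is a supermartingale, which proves (2). Jensen's and Markov's inequalities give the two consequences.

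*Sharpness.* Let $Y\sim\mathrm{Bin}(N,\frac12)$ and $1+\xi=2(Y+W)/(N+W)$. Then
$$\mathbb E\xi=\frac W{N+W},\qquad \mathbb E\xi^2=\frac{N+W^2}{(N+W)^2},\qquad \mathbb E|\xi|^3=O(N^{-3/2}).$$
The event $|\xi|>1/2$ is exponentially unlikely, and $1+\xi\ge2W/(N+W)$ always. A Taylor expansion therefore gives, for any fixed $m,W>0$,
$$\mathbb E(1+\xi)^{-m}=1+\frac mN\Big(\frac{m+1}2-W\Big)+O(N^{-3/2}).\tag{6}$$

Call a state a *goal* if $r=1,\gamma=0$ there, and *dead* if $r=\gamma=0$. Let $s_0$ have one action, with discount $\gamma>0$ and reward $1-\gamma$, leading to a dead state with probability $1/2$.

If it otherwise leads to a goal, then $\hat F/F=1+\xi$, and (6) exceeds one for $m>2W-1$ and large $N$. If it otherwise returns to $s_0$, then $J/V\to(1+\xi)^{-1}$ as $\gamma\to1$. So (6) with $m=1$ gives $\mathbb EJ>V$ when $W<1$, $N$ is large and $\gamma$ is close to one. ∎

### B.3 The price is the coverage

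*Proof of Proposition 1.* Apply (3) to $h=\hat F$. Pin $x$ with all other pairs imagined, and condition on their streams. Put $T_i=\alpha_i+\beta_i\in(0,1]$ and $\mu=\mathbb ET_1$. By (5),
$$e_x=\hat q-P_x\hat F=\mu\hat q-\mathbb E\alpha_1.$$
By exchangeability and independence, for every $n\ge0$,
$$\frac1{n+1}=\mathbb E\frac{T_{n+1}}{\sum_{i\le n+1}T_i}\ge\mu\,\mathbb E\frac1{1+\sum_{i\le n}T_i}.$$
Use this in (4), recalling that $W\ge1$. With $n=N_x$, the term $W$ of the numerator contributes at most $W/((N_x+1)\mu)$ to $\mathbb E\hat q$. With $n=N_x-1$, after dropping $T_i$ from the denominator, each $\alpha_i$ contributes at most $\mathbb E\alpha_1/(N_x\mu)$. Hence $\mathbb Ee_x\le W/(N_x+1)$, and (3) gives $\mathbb E\hat F\le F+W\kappa$. ∎

## C Why adaptivity needs no union bound

*Proof of Theorem 2. Idea.* Let every pair choose its most favourable count. After a concave transform, each pair's expected positive residual is a small fraction of its expected negative residual. The residuals telescope under the true occupancy.

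Assume $F>0$, as otherwise there is nothing to prove. Let $L=\log(60/\delta)=\lambda cW$.

*Step 1: the most favourable counts.* Define
$$Q_xh=\min\Big\{P_xh,\ \inf_{n\ge0}\frac{(1+c)W+\sum_{i\le n}h(X_{x,i})}{W+n}\Big\},$$
which is monotone and 1-Lipschitz in the sup norm. Let $g$ solve $g(s)=\sum_a\pi(a|s)[\ell_x+\gamma_xQ_xg]$. By comparison, $0\le g\le F$, and $g\le\hat F+cU$ for every count vector. It suffices to show that $F\le(1+3\lambda)g(s_0)$ with probability at least $1-\delta$.

*Step 2: a tail bound for one pair.* Fix $x$ and condition on the other streams. Let $g_t\in[0,1]^S$ be the solution with $x$ pinned at $t$, and let $\hat t=Q_xg$, so that $g=g_{\hat t}$. For $t\le t'$ we have $g_t\le g_{t'}$ and
$$\|g_{t'}-g_t\|_\infty\le\bar\gamma\max\{t'-t,\ \|g_{t'}-g_t\|_\infty\}.$$
So the function $Z_t=t-g_t$ on states is continuous in $t$ and satisfies
$$|Z_t|\le1,\qquad Z_0\le0\le Z_1,\qquad Z_{t'}-Z_t\ge(1-\bar\gamma)(t'-t).$$
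For $\theta>0$, let $t_\theta$ be the unique root of $P_xe^{\theta Z_t}=1$. By Jensen's inequality, $P_xZ_{t_\theta}\le0$ and $t_\theta$ is nonincreasing in $\theta$. We claim
$$\Pr(\hat t<t_\theta)\le e^{-\theta cW}.\tag{7}$$

Suppose $\hat t<t_\theta$. Then $P_xZ_{\hat t}<0$, so $\hat t<P_xg$ and $\hat t$ equals the infimum in $Q_xg$. With $\epsilon=(1-\bar\gamma)(t_\theta-\hat t)$, some $n$ satisfies
$$(1+c)W+\sum_{i\le n}g(X_{x,i})<(W+n)(\hat t+\epsilon).$$
Since $\hat t+\epsilon\le1$ and $Z_{\hat t}+\epsilon\le Z_{t_\theta}$, this gives $\sum_{i\le n}Z_{t_\theta}(X_{x,i})>cW$. Ville's inequality for the martingale $\exp(\theta\sum_{i\le n}Z_{t_\theta}(X_{x,i}))$ proves (7).

*Step 3: positive residuals are relatively small.* Define
$$\phi(t)=\frac{1-e^{-\lambda t}}{1-e^{-\lambda}},\qquad D(t)=1-P_xe^{\lambda Z_t},\qquad R_x=P_x\phi(g)-\phi(\hat t)=\frac{e^{-\lambda\hat t}D(\hat t)}{1-e^{-\lambda}}.$$
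The function $D$ is decreasing and vanishes at $t_\lambda$. Put $Z=Z_{t_{\lambda/2}}$ and $\sigma^2=P_xZ^2$. As $P_xe^{\lambda Z/2}=1$,
$$D_0:=-D(t_{\lambda/2})=P_x(e^{\lambda Z/2}-1)^2\ge\tfrac14\lambda^2e^{-\lambda}\sigma^2.$$
For $\theta\ge\lambda$, put $Z'=Z_{t_\theta}\le Z$. The mean value theorem, Taylor's theorem and $P_xZ\le0$ give
$$\theta e^{-\theta}P_x(Z-Z')\le P_x(e^{\theta Z}-e^{\theta Z'})=P_xe^{\theta Z}-1\le\tfrac12\theta^2e^\theta\sigma^2.$$
Since $P_xe^{\lambda Z}\ge1$, it follows that
$$D(t_\theta)\le P_x(e^{\lambda Z}-e^{\lambda Z'})\le\lambda e^\lambda P_x(Z-Z')\le2(\theta/\lambda)\,e^{2\lambda+2\theta}D_0.$$

Split the event $R_x>0$ according to $t_{(k+1)\lambda}\le\hat t<t_{k\lambda}$ for $k\ge1$. By (7), these cases cover it up to a null set. With $z=e^{2\lambda-L}$,
$$(1-e^{-\lambda})\,\mathbb ER_x^+\le2e^{4\lambda}D_0\sum_{k\ge1}(k+1)z^k\le\frac{4e^{6\lambda-L}}{(1-z)^2}D_0.$$
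By (7) at $\theta=\lambda/2$,
$$(1-e^{-\lambda})\,\mathbb ER_x^-\ge e^{-\lambda}(1-e^{-L/2})D_0.$$
As $\lambda\le1/4$ and $e^{-L}\le1/60$, we have $4e^{7\lambda}/[(1-z)^2(1-e^{-L/2})]<30$. Therefore
$$\mathbb ER_x^+\le30e^{-L}\,\mathbb ER_x^-=\tfrac\delta2\,\mathbb ER_x^-.\tag{8}$$
This holds given the other streams, and hence unconditionally.

*Step 4: telescoping.* The function $\phi$ is concave, fixes $0$ and $1$, and satisfies $\phi(t)\le(1+\lambda)t$. Since $r_x+\ell_x+\gamma_x=1$, concavity gives
$$\phi(g(s))\ge\sum_a\pi(a|s)\big[\ell_x+\gamma_x(P_x\phi(g)-R_x)\big].$$
Put $M_\pm=\sum_xd_xR_x^\pm$. By (3) and $g(s_0)\le F$,
$$F-M_++M_-\le(1+\lambda)g(s_0)\le(1+\lambda)F.\tag{9}$$
The $d_x$ are deterministic, so (8) and (9) give $\mathbb EM_+\le\frac\delta2(\mathbb EM_++\lambda F)$, whence $\mathbb EM_+\le\delta\lambda F$. By Markov's inequality, $M_+\le\lambda F$ with probability at least $1-\delta$. On that event, (9) yields
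$$F\le\frac{1+\lambda}{1-\lambda}\,g(s_0)\le(1+3\lambda)\,g(s_0).\qquad∎$$

**In words.** A large environment may contain many badly estimated pairs. The proof allows this and bounds only their total effect on the start state.

## D Why planning needs no horizon

**Lemma 2.** Write $\psi=\psi_\eta$. If $v\in[0,1]$ is random, $t\in(0,1]$ and $\mathbb E\psi(v)\le\psi(t)$, then $\mathbb Ee^{\eta(v/t-1)}\le1$.

*Proof.* For $z\in(0,1]$, we have $\psi'(z)/\psi'(t)=e^{\eta(z-t)/(tz)}$. This is at least $e^{\eta(z-t)/t}$ when $z\ge t$, and at most that when $z\le t$. Integrating from $t$ to $v$ gives, in both cases,
$$\psi(v)-\psi(t)\ge\psi'(t)\,\frac t\eta\big(e^{\eta(v/t-1)}-1\big).$$
Take expectations. ∎

*Proof of Theorem 3. Idea.* The planned score depends on a pair's data through one number, and monotonicity reduces all bad values of that number to the smallest one.

Write $J=J^{\hat\pi}$ for the vector of scores. It solves
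$$J(s)=\max_a[r_x+\gamma_x\hat t_x],\qquad \hat t_x=\frac{\sum_{i\le N_x}J(X_{x,i})}{N_x+W}.$$
Fix $x$, condition on the other streams, and let $J_t\in[0,1]^S$ solve this equation with $x$ pinned at $t$. Each coordinate of $J_t$ is a maximum over policies of affine functions of $t$ with nonnegative intercepts. So $J_t/t$ is nonincreasing in $t$.

Let $B=\{t\in(0,1]:P_x\psi(J_t)<\psi(t)\}$, a set fixed by the conditioning. If $t\in B$ and $\hat t_x\ge t$, then
$$\sum_{i\le N_x}\Big(\frac{J_t(X_{x,i})}t-1\Big)\ge\sum_{i\le N_x}\Big(\frac{J(X_{x,i})}{\hat t_x}-1\Big)=W.$$
By Lemma 2 and Markov's inequality, $\Pr(\hat t_x\ge t)\le e^{-\eta W}$. If $B$ is nonempty, take a nonincreasing sequence in $B$ converging to $\inf B$, constant if the infimum is attained. The corresponding events increase and cover $\{\hat t_x\in B\}$. Hence $\Pr(\hat t_x\in B)\le e^{-\eta W}=\delta/(SA)$.

So with probability at least $1-\delta$, we have $\psi(\hat t_x)\le P_x\psi(J)$ for all $x$, the case $\hat t_x=0$ being trivial. Since $\psi$ is convex and fixes $0$ and $1$, at $x=(s,\hat\pi(s))$,
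$$\psi(J(s))\le r_x+\gamma_x\psi(\hat t_x)\le r_x+\gamma_xP_x\psi(J).$$
Comparison gives $\psi(J)\le V^{\hat\pi}$. By convexity, $F^{\hat\pi}\le\psi'(1)(1-J)$, and
$$\frac1{\psi'(1)}=\int_0^1e^{-\eta(1-z)/z}dz\ge1-\int_0^1\min\Big\{1,\frac{\eta(1-z)}z\Big\}dz=1-\eta\log(1+1/\eta).$$
Finally, $\rho$ is increasing and $\rho(1/3)<2$. ∎

## E Why the bounds are sharp

### E.1 The weight needed

*Proof of Theorem 4.* The first three sufficient weights come from Theorems 1–3. The fourth is Theorem 2 with a union bound over the $A^S$ deterministic policies.

*Fixed counts.* Take $K$ states in a line, a goal and a dead state. The line states have reward zero and discount $\gamma$. At each, the action *play* leads to the goal or the dead state with equal probability. The action *pass* leads to the next state, or to the dead state from the last. Every policy has $F\ge1/2$.

Give each *play* $N=\lceil4W\rceil$ samples. Take the counts of *pass* large and $\gamma$ close to one. If some *play* has only reached the goal, the best score is arbitrarily close to $N/(N+W)\ge4/5$, so $\hat F<1/4$ and $F>2\hat F$. This event has probability at least $1-\exp(-K2^{-N})$, which exceeds $\delta$ if $K2^{-N}\ge2\delta$.

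Sufficiency therefore forces $4W+1>\log_2(K/(2\delta))$. Take $K=1$ and the policy *play* for the first row, and $K=S-2$ for the third. Fixed counts are a special case of adaptive counts, so these bounds carry over.

*Adaptive counts with planning.* Take a start state, $K=S-2$ leaves and a goal. Both start actions have reward zero and discount $\gamma$, and lead to a uniform leaf. At a leaf, *go* has reward zero and discount $\gamma$ and leads to the goal, while *quit* has reward $1/10$ and discount zero.

The collector samples one start action $n=\lfloor K/2\rfloor$ times, and then samples *go* many times at each leaf it has seen. For $\gamma$ close to one, the planner goes at the seen leaves and quits at the others. At least half the leaves are unseen, so $F\ge0.45$. Meanwhile $\hat F$ is arbitrarily close to $W/(W+n)$. If $W\le n/4$, then $F>2\hat F$ with probability one. ∎

### E.2 The planner gains at every scale

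*Proof of Proposition 2.* Let $k=\lfloor\log_2(1/(16\eta))\rfloor$, $p_j=2^j\eta$ and $\Delta=\eta/32$. Take a goal and levels $0,\dots,k$, with level $0$ dead and level $k$ the start. Level $j\ge1$ has $A=\lceil e^{\eta W}\rceil$ identical zero-reward actions. Each leads to the goal with probability $p_j$ and otherwise to level $j-1$, and each is sampled $N_j=\lceil2^{j+9}W\rceil$ times. We compute with discount one. A discount close to one changes all values arbitrarily little.

Since $p_j\le1/16$,
$$N_j\,\mathrm{KL}(p_j+\Delta\,\|\,p_j)\le\frac{N_j\Delta^2}{p_j(1-p_j)}\le\tfrac8{15}\eta W+O(1).$$
By Cramér's theorem, a given action has empirical goal frequency at least $p_j+\Delta$ with probability at least $e^{-8\eta W/15-o(W)}$. So with probability tending to one, every level has such an action. The planned score at level $j$ is then at least $y_j$, where $y_0=0$ and
$$y_j=(1-2^{-j-9})\big[p_j+\Delta+(1-p_j-\Delta)y_{j-1}\big].$$
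The bracket is at most $\sum_{i\le j}(p_i+\Delta)\le4p_j\le1/4$. Hence
$$y_j\ge p_j+(1-p_j)y_{j-1}+\tfrac34\Delta-\tfrac\eta{128}=p_j+(1-p_j)y_{j-1}+\tfrac\eta{64}.$$
Every policy has true values $V_j=p_j+(1-p_j)V_{j-1}$, and $\sum_jp_j\le1/8$. Thus $y_k-V_k\ge\frac78\cdot\frac{k\eta}{64}>\frac{k\eta}{80}$. As $\hat F\le1$, the ratio $F/\hat F$ is at least $1+J-V$, which proves the claim. ∎

### E.3 The uniform share and the floor

*Proof of Proposition 3.* For $\varepsilon=0$, the continuation of a risk vector $h$ is
$$u+(1-u)^2\hat ph+u(1-u)\bar h,$$
where $\bar h$ is the uniform average of $h$. For $h=\hat F/2\in[0,\frac12]^S$ this is at least $u/2+(1-u)\hat ph$, which is half the imagined continuation in (1). Comparison gives $\hat F_0\ge\hat F/2$.

For $\varepsilon>0$, take a zero-reward start state that loops on itself with discount $\gamma$, and an unreachable goal. Then $F=1$. Once $N\ge W(1-\varepsilon)/\varepsilon$, the trust equals one, while each imagined step jumps to the goal with probability $\varepsilon/2$. Hence $\hat F_\varepsilon\to0$ as $\gamma\to1$. ∎
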